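\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}

\title{The halting time of Picard's method\\ for projecting onto monotone cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the monotone nonnegative cone in $\R^m$, the contraction factor of Picard's method suggests that relative accuracy $\eps$ costs order $m^2\ln(1/\eps)$ iterations. On the random test problems of Barrios, Ferreira and N\'emeth the method is far faster. The asymptotic number of iterations on these problems is determined, with its constant. It increases with the dimension until $m=\eps^{-4/3}$, and from there on it is $8\ln^3(1/\eps)/(27\pi^2\ln^22)$. The corresponding law is proved for monotone cones of every order. The main tool is a global, dimension-free error bound for simplicial cones with a banded generating matrix.
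\end{abstract}

\section{Introduction}

Least squares fitting under a shape constraint, such as monotonicity or convexity, is a projection onto a polyhedral cone (see e.g.\ \cite{RWD}). For simplicial cones, Barrios, Ferreira and N\'emeth \cite{BFN} wrote the projection problem as an absolute value equation and showed that a Picard iteration, called Picard~2 there, always converges linearly. Their example is the monotone nonnegative cone, treated through its dual. In dimension $2000$ their estimate guarantees thirteen digits after about $2.4\cdot10^7$ iterations. On problems with a randomly chosen solution, their Table~1 reports an average of $194$. We ask what law the numbers in that table follow.

The iteration is also known as the modulus method \cite{vB}, and it is a case of Peaceman--Rachford splitting \cite{LM}. Its worst-case rate and the scaling which optimizes that rate are known (see e.g.\ \cite{DJ,GB}). For splitting methods there are also local rates near the solution \cite{Boley,DLY,LFP}, and global rates involving the active set and the extreme eigenvalues of a reduced Hessian \cite{RD}. For random data, halting times have been found for first-order methods on unconstrained least squares \cite{Paq}, and polynomial bounds have been proved for linear programs \cite{Xiong}. To our knowledge, no bound polylogarithmic in the dimension was available for the problems of \cite{BFN}.

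We show that, as $m\to\infty$ and $\eps\to0$ in any manner, the number of iterations on these problems is asymptotic in probability to
\begin{equation}\label{eq:intro}
\frac{(\log_2m)^2}{2\pi^2}\ln\frac1{\eps\sqrt m}\quad\text{if }m\le\eps^{-4/3},
\qquad
\frac{8\ln^3(1/\eps)}{27\pi^2\ln^22}\quad\text{if }m\ge\eps^{-4/3}.
\end{equation}
We obtain the exact law for monotone cones of every order $r$. It replaces the bound $O(m^{2r}\ln(1/\eps))$ by $O(\ln^{2r+1}(1/\eps))$. A suitable scaling of the generators improves this to $O(\ln^{r+1}(1/\eps))$, whereas the classical optimal scaling can require order $m^r$ iterations.

The slow part of the error lives on long runs of equal signs in the solution. This is the mechanism that governs a random walk among random traps \cite{DV,Sz}, and the change of regime in \eqref{eq:intro} is the counterpart of the transition found for that linear model by Ben Arous, Molchanov and Ram\'{\i}rez \cite{BMR}. We borrow from this theory the division of space into good and bad blocks, and from \cite{CT,Davies} the use of exponential weights. The theorems on traps do not apply here, because Picard's iteration is nonlinear, does not preserve order and has a nonsymmetric linearization. Our upper bound rests on an energy inequality linking two consecutive steps. Our lower bound rests on the convexity of the absolute value.

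Section~\ref{sec:pre} fixes the notation and states the problems. Section~\ref{sec:poi} proves a Poincar\'e inequality adapted to the signs of the solution. Section~\ref{sec:pic} contains the error bound (Theorem~\ref{th:det}) and the halting time (Theorem~\ref{th:main}). In Section~\ref{sec:com} these are compared with the worst case and with the data of \cite{BFN}, and Section~\ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}

Components of vectors carry upper indices, and $x^+$, $x^-$, $|x|$ are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|v\|_S^2=\sum_{i\in S}(v^i)^2$. An \emph{interval} is a set of consecutive indices. An integer $r\ge1$ is fixed throughout. The positive constants $c,C$ may depend on $r$ and on other fixed parameters, but never on $m$, $\eps$, the iteration index $k$ or the scaling $\tau$ below.

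Let $B\in\R^{m\times m}$ be nonsingular, with $\|B\|\le2^r$ and $B_{il}=0$ for $|i-l|>r$. For $\tau\ge1$ put
\[
A=\sqrt\tau\,B,\qquad Q=A^\top A,\qquad H=(I+Q)^{-1}(I-Q).
\]
The simplicial cone $K=A\R^m_+$ does not depend on $\tau$. The matrix $H$ is symmetric and $\|H\|<1$. By \cite[Lemma~3]{BFN}, the following problem has a unique solution $u$, and the projection of $z$ onto $K$ is $Au^+$.

\begin{problem}[{\bf projection onto a banded simplicial cone}]\label{p:det}
Given $z\in\R^m$, solve $(Q+I)u+(Q-I)|u|=2A^\top z$.
\end{problem}

\emph{Picard's method} is the iteration $(I+Q)x_{k+1}=(I-Q)|x_k|+2A^\top z$. Equivalently,
\begin{equation}\label{eq:it}
e_{k+1}=Hf_k,\qquad\text{where}\quad e_k:=x_k-u,\quad f_k:=|x_k|-|u|.
\end{equation}
In particular $\|e_k\|$ is nonincreasing. With $y_k:=(I+Q)^{-1}f_k$ we have
\begin{equation}\label{eq:y}
f_k=y_k+Qy_k,\qquad e_{k+1}=y_k-Qy_k.
\end{equation}
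The \emph{halting time} is $N:=\min\{k:\|e_k\|<\eps\|u\|\}$. Its maximum over $x_0\in[-1,1]^m$ is denoted by $\bar N$.

Define $\Delta$ by $(\Delta x)^i=x^i-x^{i-1}$, with $x^0=0$. For $B=\Delta^r$ the dual of $K$ is the \emph{monotone cone of order $r$}, namely $\{x:(\Delta^\top)^rx\ge0\}$. For $r=1$ it is $\{x:x^1\ge\dots\ge x^m\ge0\}$. For $r=2$ it consists of the sequences which are convex when continued by zeros on the right. Projecting onto it is equivalent to projecting onto $K$, by Moreau's decomposition.

\begin{problem}[{\bf random test problem}]\label{p:ran}
Solve Problem~\ref{p:det} with $B=\Delta^r$, where all components of $u$ and $x_0$ are independent and uniform on $[-1,1]$, and $z$ is computed from $u$.
\end{problem}

By homogeneity, the case $r=\tau=1$ is the second experiment of \cite{BFN}, with the same stopping rule.

For $B=\Delta^r$, the principal submatrix of $B^\top B$ on an interval of $n$ indices in $\{1,\dots,m-r\}$ is the Toeplitz matrix $T_n$ with symbol $|1-e^{\mathrm i\xi}|^{2r}$. Its least eigenvalue $\lambda_n$ is nonincreasing in $n$. Let $\Lambda$ be the least eigenvalue of $v\mapsto(-1)^rv^{(2r)}$ on $[0,1]$, where $v,\dots,v^{(r-1)}$ vanish at both ends. For $r=1$ we have $\Lambda=\pi^2$. We need the following known facts, the first of which is the Duduchava--Roch formula (see \cite{Bo} and \cite[Section~2]{BW}).

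\begin{theorem}\label{th:toep}
Let $M_a=\diag\big(\binom{a+i-1}{a}\big)_{i=1}^n$. With $\Delta$ of size $n$,
\[
T_n^{-1}=\tbinom{2r}{r}^{-1}M_r(\Delta^{-r})^\top M_{2r}^{-1}\Delta^{-r}M_r .
\]
The kernels $n^{1-2r}(T_n^{-1})_{\lceil nx\rceil,\lceil ny\rceil}$ converge in $L^\infty([0,1]^2)$ to the Green kernel of the above differential operator, which is bounded and is positive on $(0,1)^2$.
\end{theorem}

\begin{lemma}\label{l:toep}
We have $n^{2r}\lambda_n\to\Lambda$. For large $n$, the second eigenvalue of $T_n$ is at least $(1+c)\lambda_n$, and $\lambda_n$ has a unit eigenvector $\phi\ge0$ with $\sum_i\phi^i\ge c\sqrt n$.
\end{lemma}
\begin{proof}
The eigenvalues of $n^{-2r}T_n^{-1}$ are the nonzero eigenvalues of the integral operator with the $n$-th kernel. These operators converge in norm, and the largest eigenvalue $1/\Lambda$ of the limit is simple by Jentzsch's theorem on positive kernels. This gives the claims on the eigenvalues. The formula shows that $T_n^{-1}$ has positive entries, so we may take $\phi\ge0$ by Perron's theorem. Finally, $1/\lambda_n=\lng\phi,T_n^{-1}\phi\rng\le Cn^{2r-1}(\sum_i\phi^i)^2$.
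\end{proof}

\section{Poincar\'e's inequality for simplicial cones}\label{sec:poi}

Fix $\delta\in(0,1/4]$ and let $S_\pm=\{i:\pm u^i\ge\delta\}$. The rate of Picard's method will be expressed through a number $\mu>0$ for which
\begin{equation}\label{eq:P}
\mu\|v\|^2\le\|Bv\|^2+\Gamma\mu\|v\|_S^2,\qquad\forall\,v\in\R^m,\quad S\in\{S_+,S_-\},
\end{equation}
where $\Gamma$ is a constant. The least eigenvalue of $B^\top B$ is always admissible. In this section we take $B=\Delta^r$ and find a much larger $\mu$ when $u$ changes sign often.

Starting from the right end, divide $\{1,\dots,m\}$ into intervals of $b$ indices, called \emph{blocks}. Fewer than $b$ indices are left over. A block is \emph{good} if it contains at least $\delta b$ elements of each of $S_+$ and $S_-$, and \emph{bad} otherwise. Given an integer $\kappa$, we call $u$ \emph{$n$-regular} if the $\kappa$ rightmost blocks are good and any $n$ consecutive blocks include at least $\kappa$ good ones.

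\begin{lemma}\label{l:poi}
For $\eta\in(0,1)$ there is $\kappa_0=\kappa_0(r,\delta,\eta)$ with the following property. If $\kappa,b\ge\kappa_0$, $n\ge\kappa^2$ and $u$ is $n$-regular, then \eqref{eq:P} holds with
\[
\mu=(1-\eta)\Lambda(nb)^{-2r}\qquad\text{and any}\qquad\Gamma\ge n^{2r}/((1-\eta)\Lambda).
\]
\end{lemma}
\begin{proof}
Here constants depend only on $r$ and $\delta$. Fix $v$ and $S$. Let $\Xi^2=\|Bv\|^2+b^{-2r}\|v\|_S^2$, and let $\Xi_J^2$ be the part of this sum belonging to a block $J$.

Let $J$ be good, and let $p$ be the polynomial of degree less than $r$ which agrees with $v$ at $r$ consecutive indices in the middle of $J$. Each difference of $v-p$ of order less than $r$ has a zero in $J$, and the differences of order $r$ are components of $Bv$. Summing $r$ times gives $\|v-p\|_J\le b^r\|Bv\|_J$. Hence $\|p\|_{S\cap J}\le2b^r\Xi_J$.

List $S\cap J$ as $i_1<i_2<\cdots$ and put $h=\lfloor\delta b/r\rfloor$. The sets $\{i_l,i_{l+h},\dots,i_{l+(r-1)h}\}$, $1\le l\le h$, are disjoint. So on one of them $|p|\le h^{-1/2}\|p\|_{S\cap J}$. Its points are at least $h$ apart, and Lagrange's formula gives
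\[
|p^{(l)}|\le Cb^{r-l-1/2}\,\Xi_J,\qquad0\le l\le r,
\]
on the convex hull of $J$. Multiply $p$ by a fixed smooth cutoff, rescaled to equal $1$ on the middle third of $J$ and to vanish outside the middle half. This produces a vector $g_J$ such that $g_J$ and $Bg_J$ are supported in $J$ and
\[
b^{-r}\|g_J\|+\|Bg_J\|\le C\,\Xi_J .
\]

Number the good blocks from the right. In some residue class modulo $\kappa$ the sum of the $\Xi_J^2$ is at most $\Xi^2/\kappa$. Let $g$ be the sum of the $g_J$ over this class, so that $b^{-r}\|g\|+\|Bg\|\le C\kappa^{-1/2}\Xi$. The vector $v-g$ has $r$ consecutive zeros in each selected block. These zeros split it into pieces whose images under $B$ have disjoint supports.

By regularity, the rightmost piece $w$ is supported on the last $\kappa b$ indices, so $r$ summations give $\|w\|\le(\kappa b)^r\|Bw\|$. Every other piece is supported on an interval of at most $(n+1)b$ indices in $\{1,\dots,m-r\}$. Put $\lambda=\lambda_{(n+1)b}$. Since $n\ge\kappa^2$, we have $\lambda\le(\kappa b)^{-2r}$ for large $\kappa_0$. Thus $\sqrt\lambda\,\|v-g\|\le\|B(v-g)\|$, and
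\[
\sqrt\lambda\,\|v\|\le\|Bv\|+\|Bg\|+b^{-r}\|g\|\le(1+C\kappa^{-1/2})\,\Xi .
\]
For large $\kappa_0$, Lemma~\ref{l:toep} now gives $\mu\|v\|^2\le\Xi^2$, which is the claim.
\end{proof}

\section{Picard's method}\label{sec:pic}

We first treat an arbitrary banded matrix $B$, and then turn to the random test problems.

\subsection{Picard's method for Problem~\ref{p:det}}

For an index $j$ and $0<\theta\le1$, let $W=\diag(e^{-\theta|i-j|})_{i=1}^m$. Note that $\|Wv\|\le C\theta^{-1/2}\|v\|_\infty$.

\begin{lemma}\label{l:w}
For all $v\in\R^m$,
\begin{align}
\lng Wv,WQv\rng&\ge\tau\|BWv\|^2-C\tau\theta^2\|Wv\|^2,\label{eq:w1}\\
\|WQv\|^2&\le C\tau^2\big(\|BWv\|^2+\theta^2\|Wv\|^2\big).\label{eq:w2}
\end{align}
Moreover, there is $c_0\in(0,1]$ such that $\|WHv\|\le e^{C\tau\theta^2}\|Wv\|$ whenever $\tau\theta^2\le c_0$.
\end{lemma}
\begin{proof}
The entries of $WB^\top BW^{-1}$ are those of the banded matrix $B^\top B$ multiplied by factors $e^{s}$ with $|s|\le2r\theta$. In its symmetric part the factors are $\cosh s$. So the matrix is within $C\theta$ of $B^\top B$ in norm, and its symmetric part is within $C\theta^2$. This proves \eqref{eq:w1} and \eqref{eq:w2}. Now write $v=y+Qy$. For small $c_0$, \eqref{eq:w1} gives $\|Wy\|^2\le2\|Wv\|^2$. Therefore
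\[
\|WHv\|^2=\|Wv\|^2-4\lng Wy,WQy\rng\le(1+C\tau\theta^2)\|Wv\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:loc}
Let $u,\tilde u,x_0\in[-1,1]^m$ and $k\ge1$. Then $\|e_k\|_\infty\le C(\tau k)^{1/4}$. Let $\{\tilde x_k\}$ be Picard's sequence from $x_0$ for the problem with solution $\tilde u$. If $u^i=\tilde u^i$ for $|i-j|\le R$, then
\[
|x_k^j-\tilde x_k^j|\le Ck(\tau k)^{1/4}\exp\big(-cR/\sqrt{\tau k}\big).
\]
\end{lemma}
\begin{proof}
Take $\theta^2=c_0/(\tau k)$. By \eqref{eq:it} and Lemma~\ref{l:w}, we have $\|We_{l+1}\|\le e^{C/k}\|We_l\|$ and
\[
\|W(x_{l+1}-\tilde x_{l+1})\|\le e^{C/k}\|W(x_l-\tilde x_l)\|+C\|W(u-\tilde u)\|.
\]
Iterate $k$ times, using $\|We_0\|\le C\theta^{-1/2}$ and $\|W(u-\tilde u)\|\le C\theta^{-1/2}e^{-\theta R}$.
\end{proof}

The next theorem replaces the least eigenvalue of $B^\top B$ by $\mu$, from the first iteration on. It also controls the quantities
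\[
d_k^i:=|x_k^i||u^i|-x_k^iu^i\ge0,
\]
which measure the wrong signs of the iterates.

\begin{theorem}\label{th:det}
Given $\eta\in(0,1)$, $\delta$ and $\Gamma\ge1$, there are $\zeta,C>0$ with the following property. Suppose that $u,x_0\in[-1,1]^m$, that \eqref{eq:P} holds and that $\tau^2\mu\le\zeta$. Put $\nu=2(1-\eta)\tau\mu$. Then
\begin{equation}\label{eq:det1}
\|x_k-u\|_\infty\le C\mu^{-1/4}e^{-\nu k},\qquad k=0,1,2,\dots.
\end{equation}
Moreover, for every interval $U$ of at most $\mu^{-1/2}$ indices,
\begin{equation}\label{eq:det2}
\sum_{k\ge1}e^{2\nu k}\sum_{i\in U}d_k^i\le C\mu^{-1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Until $\zeta$ is fixed, constants do not depend on it. Take $\theta^2=\zeta\mu$ and, for each centre $j$, define
\[
E_k=\|Wy_k\|^2+\|WQy_k\|^2=\tfrac12\big(\|Wf_k\|^2+\|We_{k+1}\|^2\big),
\qquad\sigma_k=\tfrac12\sum_iW_{ii}^2d_k^i .
\]
For small $\zeta$, Lemma~\ref{l:w} gives $E_0\le C_0/\theta$. We prove by induction on $k\ge1$, for all centres at once, that
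\begin{equation}\label{eq:step}
E_k+\sigma_k\le e^{-2\nu}E_{k-1}.
\end{equation}
We may thus assume $E_{k-1}\le C_0/\theta$ for every centre. Since $|e_k^j|^2\le2E_{k-1}$, this gives $\|e_k\|_\infty\le M:=(2C_0/\theta)^{1/2}$.

Put $a_\pm=(y_k\pm y_{k-1})/2$ and
\[
X=\sum_\pm\|Wa_\pm\|^2,\qquad Y=\sum_\pm\|BWa_\pm\|^2,\qquad V=\sum_\pm\|WQa_\pm\|^2 .
\]
By the parallelogram law, $G:=X+V=(E_{k-1}+E_k)/2$. We have the identities
\[
\|We_k\|^2-\|Wf_k\|^2=4\sigma_k,\qquad\|Wf_l\|^2-\|We_{l+1}\|^2=4\lng Wy_l,WQy_l\rng .
\]
Using the second one for $l=k-1$ and $l=k$, and then \eqref{eq:w1}, we obtain
\begin{equation}\label{eq:diss}
E_{k-1}-E_k=4\sum_\pm\lng Wa_\pm,WQa_\pm\rng+4\sigma_k\ge4\tau Y-C\zeta\tau\mu G+4\sigma_k .
\end{equation}

The reason for combining two steps is that \eqref{eq:y} gives
\[
a_\pm+Qa_\mp=\tfrac12(f_k\pm e_k)=x_k^\pm-u^\pm .
\]
For $i\in S_\mp$ the $i$-th component of the right side is $(x_k^i)^\pm$. This is at most $M$, and also at most $d_k^i/(2\delta)$. Hence
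\[
\sum_\pm\|Wa_\pm\|_{S_\mp}^2\le2M\sigma_k/\delta+2V .
\]
Applying \eqref{eq:P} to $Wa_\pm$ with $S=S_\mp$, we get
\[
\mu G\le Y+3\Gamma\mu V+2\Gamma\mu M\sigma_k/\delta .
\]
By \eqref{eq:w2}, $\mu V\le C\zeta(Y+\mu G)$. Since $\tau\ge1$, we also have $\tau\mu M\le C\zeta^{-1/4}(\tau^2\mu)^{3/4}\le C\zeta^{1/2}$. It follows that
\[
\tau Y\ge(1-C\zeta)\tau\mu G-C\zeta^{1/2}\sigma_k .
\]
Insert this in \eqref{eq:diss} and fix $\zeta$ small enough. Then $\nu\le1$ and
\[
E_{k-1}-E_k\ge\nu(E_{k-1}+E_k)+2\sigma_k .
\]
As $(1-\nu)/(1+\nu)\le e^{-2\nu}$, this proves \eqref{eq:step}.

Iterating \eqref{eq:step} yields $e^{2\nu k}E_k+\sum_{l=1}^ke^{2\nu l}\sigma_l\le C_0/\theta$. The first term gives \eqref{eq:det1}. For \eqref{eq:det2} choose $j\in U$, so that $W_{ii}\ge e^{-1}$ on $U$.
\end{proof}

\subsection{Picard's method for Problem~\ref{p:ran}}

From now on $B=\Delta^r$. Limits are taken along an arbitrary sequence of pairs $(m,\eps)$ with $m\to\infty$ and $\eps\to0$, and \emph{w.h.p.} means with probability tending to $1$. Put $t=\ln(1/\eps)$ and
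\begin{equation}\label{eq:Phi}
L=\min\Big\{\log_2m,\ \frac{4r}{2r+1}\log_2\frac1\eps\Big\},\qquad
\Phi=\frac{L^{2r}}{4\Lambda}\,(2t-L\ln2).
\end{equation}
Then $L\to\infty$, $L\le3t$ and $cL^{2r}t\le\Phi\le CL^{2r}t$. Differentiation shows that
\begin{equation}\label{eq:var}
\Phi=\max_{0\le\ell\le\log_2m}\frac{\ell^{2r}}{4\Lambda}\,(2t-\ell\ln2).
\end{equation}
By passing to subsequences we may always assume that either $t=O(L)$ or $t/L\to\infty$. In the second case $L=\log_2m$ eventually.

The proofs use a small fixed $\eta\in(0,1/10)$, which determines the other parameters as follows. A block is bad with probability at most $2\binom b{\lfloor\delta b\rfloor}\big(\frac{1+\delta}2\big)^{(1-\delta)b}$. Choose $\delta$ so small that this is at most $2^{-(1-\eta/2)b}$ for large $b$, and that $(1-\delta)(1-2\delta)\ge2^{-\eta/2}$. Fix an integer $\kappa\ge\max\{\kappa_0,4/\eta\}$ and set
\[
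b=\lfloor\eta L/\kappa^2\rfloor,\qquad R=\lceil e^{\sqrt L}\rceil .
\]
For $n\ge\kappa^2$, the probability that $n$ given blocks include fewer than $\kappa$ good ones is at most
\begin{equation}\label{eq:prob}
2^n\,2^{-(1-\eta/2)(n-\kappa)b}\le2^{-(1-\eta)nb}.
\end{equation}

Let $u_{[j]}$ be obtained from $u$ by replacing $u^i$ with $(-1)^i$ on every block that does not meet $[j-2R,j+2R]$. All the modified blocks are good. If $\tau k=O(L^{2r+1})$, then by Lemma~\ref{l:loc} the iterates for $u$ and for $\tilde u=u_{[j]}$ satisfy, for large $L$,
\begin{equation}\label{eq:close}
|x_k^i-\tilde x_k^i|\le e^{-L^2}\qquad\text{for }|i-j|\le R .
\end{equation}

\begin{theorem}\label{th:up}
For every $\gamma>0$ there is $c_\gamma>0$ such that, if $1\le\tau\le c_\gamma L^r$, then in Problem~\ref{p:ran} we have $\bar N\le(1+2\gamma)\Phi/\tau$ w.h.p.
\end{theorem}
\begin{proof}
Let $k=\lceil(1+\gamma)\Phi/\tau\rceil$, and note that $\Phi/\tau\to\infty$. Since $\|u\|^2\ge m/4$ w.h.p., it suffices to show that $\max_{x_0}\|e_k\|^2/(m\eps^2)\to0$ in probability.

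Put $L'=\min\{\log_2m,3\log_2(1/\eps)\}\in[L,3L]$ and $\bar n=\lceil(1+2\eta)L'/b\rceil$. Then $\bar n$ is bounded, $\bar n\ge\kappa^2$ and $\bar nb\le(1+3\eta)L'$. Let $\tilde u\in[-1,1]^m$ be $n$-regular, with $\kappa^2\le n\le\bar n$, and put $\ell_n=nb/(1+3\eta)\le L'$. Lemma~\ref{l:poi} gives \eqref{eq:P} with $\Gamma$ bounded and $\mu$ of order $L^{-2r}$. So Theorem~\ref{th:det} applies if $c_\gamma$ is small. For $\eta$ small in terms of $\gamma$, it gives
\[
\|\tilde x_k-\tilde u\|_\infty^2\le CL^r\exp\big(-(1+\gamma/2)\,4\Lambda\Phi/\ell_n^{2r}\big).
\]
By \eqref{eq:var}, $4\Lambda\Phi/\ell_n^{2r}\ge2t-\ell_n\ln2$. Since $\ell_n\le3L$, also $4\Lambda\Phi/\ell_n^{2r}\ge2c_1t$, where $c_1>0$ depends only on $r$. Hence, for every $x_0\in[-1,1]^m$,
\begin{equation}\label{eq:star}
\|\tilde x_k-\tilde u\|_\infty^2\le CL^r\,2^{\ell_n}\eps^2e^{-c_1\gamma t}.
\end{equation}

Let $\Omega$ be the event that the $\kappa$ rightmost blocks are good and, in case $L'=\log_2m$, that $u$ is $\bar n$-regular. It holds w.h.p.\ by \eqref{eq:prob} and a union bound, because $(1-\eta)(1+2\eta)>1$. If $t/L\to\infty$, then $L'=L=\log_2m$, and \eqref{eq:star} with $\tilde u=u$ finishes the proof.

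Suppose that $t=O(L)$, so that \eqref{eq:close} applies. Let $n_j$ be the least $n\ge\kappa^2$ such that, for $u_{[j]}$, any $n$ consecutive blocks include $\kappa$ good ones. A string of blocks violating this must meet $[j-2R,j+2R]$. So \eqref{eq:prob} gives $\mathbb P(n_j>n)\le CR\,2^{-(1-\eta)nb}$ for $\kappa^2\le n\le\bar n$. As $\kappa^2b\le\eta L$ and $(1-\eta)(1+3\eta)\ge1$, we deduce
\[
\mathbb P(n_j=n)\le CR\,2^{\eta L-\ell_n},\qquad\kappa^2\le n\le\bar n .
\]
On $\Omega\cap\{n_j=n\}$ we use \eqref{eq:star} for $\tilde u=u_{[j]}$, together with \eqref{eq:close}. The event $\Omega\cap\{n_j>\bar n\}$ is empty if $L'=\log_2m$, and otherwise has probability at most $CR\eps^3$. On it we use the first bound of Lemma~\ref{l:loc}. Altogether,
\[
\mathbb E\Big[1_\Omega\max_{x_0}|e_k^j|^2\Big]\le CRL^r2^{\eta L}\eps^2e^{-c_1\gamma t}+2e^{-2L^2}+CRL^{r+1}\eps^3 .
\]
If $3\eta<c_1\gamma$, this is $o(\eps^2)$ uniformly in $j$. Sum over $j$ and apply Markov's inequality.
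\end{proof}

For the matching lower bound we take $\tau=1$. The first lemma constructs a slow mode which is almost nonnegative and sharply localized.

\begin{lemma}\label{l:mode}
Let $P\subset\{1,\dots,m-r\}$ be an interval of $\ell$ indices, with $\ell$ large. Let $\phi$ be the eigenvector of $T_\ell$ from Lemma~\ref{l:toep}, placed on $P$ and extended by zero. Let $D$ be diagonal, with entries $1$ on $P$ and $-1$ elsewhere. There are $g\in\R^m$ and $\rho\in(0,1)$ with
\[
HDg=\rho g,\qquad-\ln\rho=(2+o(1))\Lambda\ell^{-2r},\qquad\|g-\phi\|\le C\ell^{-r},
\]
and $|g^i|\le C(C\ell^{-2r})^{d/r-1}$ whenever $i$ is at distance $d\ge r$ from $P$.
\end{lemma}
\begin{proof}
Write $g=p-q$, with $p$ supported on $P$ and $q$ on its complement. Split $Q$ accordingly, so that $Q_{11}=T_\ell$. With $\rho=(1-s)/(1+s)$, the equation $HDg=\rho g$ reads $sp-Qp+q-sQq=0$, that is,
\[
q=(I-sQ_{22})^{-1}Q_{21}p,\qquad\big(T_\ell+sQ_{12}(I-sQ_{22})^{-1}Q_{21}\big)p=sp .
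\]
Let $\lambda=\lambda_\ell$. For $0\le s\le2\lambda$, let $\omega(s)$ be the least eigenvalue of the last matrix. Since $\|Q\phi\|^2\le4^r\lambda$, we have $\lambda\le\omega(s)\le\lambda(1+C\lambda)\le2\lambda$. By continuity $\omega(s)=s$ for some $s$, and this gives the estimate for $\rho$.

Take a corresponding unit eigenvector $p$ with $\lng p,\phi\rng\ge0$. Then $\lng p,T_\ell p\rng\le s\le\lambda(1+C\lambda)$. The spectral gap in Lemma~\ref{l:toep} gives $\|p-\phi\|^2\le C\lambda$. Also $\|q\|^2\le4\|Qp\|^2\le C\lambda$. Finally, $q=\sum_{n\ge0}(sQ_{22})^nQ_{21}p$, and the $n$-th term is supported within distance $(n+1)r$ of $P$. This gives the decay.
\end{proof}

Next we show that many such modes survive the nonlinear phase of the iteration.

\begin{lemma}\label{l:low}
Consider Problem~\ref{p:ran} with $\tau=1$. Let $0<\gamma<1/2$, and let $k\ge1$ be nonrandom with $k=O(L^{2r+1})$. Then w.h.p.
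\[
\|e_k\|^2\ge m2^{-L}\exp\big(-4(1+\gamma)\Lambda k/L^{2r}\big).
\]
\end{lemma}
\begin{proof}
Let $j\le m-6R$ be a positive multiple of $6R$. Let $P$ be the interval of $\lfloor(1-4\eta)L\rfloor$ indices starting at $j$, and let $U$ be $P$ enlarged by $\lfloor\eta L\rfloor$ indices on each side. Take $\phi,D,g,\rho$ from Lemma~\ref{l:mode}. For small $\eta$ and large $L$,
\begin{equation}\label{eq:g}
-\ln\rho\le\frac{2(1+\gamma)\Lambda}{L^{2r}},\qquad\min_ig^i\ge-CL^{-r},\qquad\sum_{i\notin U}|g^i|\le e^{-cL\ln L}.
\end{equation}
Call $j$ a \emph{trap} if
\begin{enumerate}
\item[(a)] $u^i\ge\delta$ and $|x_0^i|\ge2\delta$ on $P$, and $u^i\le-\delta$ on $U\setminus P$;
\item[(b)] $\lng\phi,f_0\rng\ge\frac\delta4\sum_i\phi^i$;
\item[(c)] every block which meets $[j-2R,j+2R]$ but not $U$ is good.
\end{enumerate}

Condition (a) has probability at least $2^{-L+3\eta L/2}$. Given (a), the components of $f_0$ on $P$ are independent, are bounded by $1$ in modulus and have mean $\delta/2$. So (b) holds w.h.p.\ given (a), by Chebyshev's inequality and $\sum_i\phi^i\ge c\sqrt L$. Condition (c) is independent of (a) and (b), and holds w.h.p. There are at least $m/(7R)$ values of $j$, and the corresponding events are independent. The expected number of traps is therefore at least $2^{\eta L}m2^{-L}\to\infty$, and w.h.p.\ there are at least $m2^{-L}$ traps. It remains to prove that $\|e_k\|_U\ge\rho^k$ at every trap.

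Fix a trap, and mark with a tilde the quantities belonging to $\tilde u=u_{[j]}$. The bad blocks of $\tilde u$ all meet $U$, so there are at most $(1-2\eta)L/b+2\le L/b-\kappa$ of them. Thus $\tilde u$ is $\lfloor L/b\rfloor$-regular. Theorem~\ref{th:det} applies with $\mu$ of order $L^{-2r}$ and, for small $\eta$,
\[
2\nu\ge4(1-\eta)^2\Lambda L^{-2r}\ge-\ln\rho .
\]
Covering $U$ by a bounded number of intervals as in \eqref{eq:det2}, we get
\begin{equation}\label{eq:use}
\sup_l\|\tilde e_l\|_\infty\le CL^{r/2},\qquad\sum_{l\ge1}\rho^{-l}\sum_{i\in U}\tilde d_l^{\,i}\le CL^r .
\end{equation}

Put $Z_l=\lng g,\tilde f_l\rng$ and $\xi_l=\tilde f_l-D\tilde e_l$. As $H$ is symmetric,
\[
\lng Dg,\tilde e_l\rng=\lng HDg,\tilde f_{l-1}\rng=\rho Z_{l-1},\qquad\text{so}\qquad Z_l=\rho Z_{l-1}+\lng g,\xi_l\rng .
\]
On $U$ the entries of $D$ are the signs of $u$. Hence $\xi_l^i=\tilde d_l^{\,i}/|u^i|\in[0,\tilde d_l^{\,i}/\delta]$ for $i\in U$, and there the nonlinearity can decrease $Z_l$ only through the negative components of $g$. Outside $U$ we use $|\xi_l^i|\le2\|\tilde e_l\|_\infty$. By \eqref{eq:g} and \eqref{eq:use},
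\[
Z_l\ge\rho Z_{l-1}-CL^{-r}\sum_{i\in U}\tilde d_l^{\,i}-e^{-cL\ln L}.
\]
Multiply by $\rho^{-l}$ and sum. Since $\rho^{-k}=e^{O(L)}$, \eqref{eq:use} gives $\rho^{-l}Z_l\ge Z_0-C$ for $l\le k$. By (b),
\[
Z_0\ge\lng\phi,f_0\rng-\sqrt L\,\|g-\phi\|-o(1)\ge c\sqrt L .
\]
Therefore $\lng Dg,\tilde e_k\rng\ge c\sqrt L\,\rho^k$. The indices outside $U$ contribute $o(\rho^k)$, and $\|g\|\le2$. So $\|\tilde e_k\|_U\ge c\sqrt L\,\rho^k$, and \eqref{eq:close} yields $\|e_k\|_U\ge\rho^k$.
\end{proof}

To reach arbitrarily small tolerances we use a substitute for the logarithmic convexity enjoyed by symmetric linear iterations.

\begin{lemma}\label{l:conv}
Let $\tau=1$ and $\|e_0\|<\min_i|u^i|\le1$. Let $\alpha>0$ be small enough in terms of $r$. If $\|e_k\|\le e^{-\alpha k}$ for some $k$, then $\|e_n\|\le2e^{-\alpha n}$ for all $n\le k$.
\end{lemma}
\begin{proof}
All iterates have the signs of $u$, so $f_n=De_n$ with $D=\diag(\sgn u)$. The symmetry of $H$ gives $\lng De_j,e_{l+1}\rng=\lng De_{j+1},e_l\rng$. Writing $a_n=\|e_n\|$, we deduce $\lng f_n,e_{n+1}\rng\le a_ja_{2n+1-j}$ for $0\le j\le n$. On the other hand, by \eqref{eq:y},
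\begin{gather*}
\lng f_n,e_{n+1}\rng=\tfrac12(a_n^2+a_{n+1}^2)-2\|Qy_n\|^2,\\
\|Qy_n\|^2\le4^r\lng y_n,Qy_n\rng=4^{r-1}(a_n^2-a_{n+1}^2).
\end{gather*}
As $a_n\ge a_{n+1}$, it follows that
\[
(1+4^r)a_{n+1}^2\le4^ra_n^2+a_ja_{2n+1-j}.
\]
Let $h=\max_{n\le k}e^{\alpha n}a_n$. If $h>1$, the maximum is attained at an index $n+1$ strictly between $0$ and $k$. Take $j=\max\{0,2n+1-k\}$. Then $j$ and $2n+1-j$ lie in $[0,k]$, and one of them is an endpoint. So $(1+4^r)h^2\le4^re^{2\alpha}h^2+e^\alpha h$, which forces $h\le2$ for small $\alpha$.
\end{proof}

We can now prove the main result. For $r=1$, the number $\Phi$ is the expression \eqref{eq:intro}.

\begin{theorem}\label{th:main}
Consider Problem~\ref{p:ran} with $A=\Delta^r$, and let $\Phi$ be given by \eqref{eq:Phi}. As $m\to\infty$ and $\eps\to0$, with no relation required between them,
\[
N/\Phi\to1\qquad\text{and}\qquad\bar N/\Phi\to1\qquad\text{in probability.}
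\]
\end{theorem}
\begin{proof}
Since $N\le\bar N$, Theorem~\ref{th:up} leaves only the lower bound on $N$. Fix $0<\gamma<1/2$ and let $k=\lfloor\Phi/(1+2\gamma)\rfloor$. The errors are nonincreasing and $\|u\|^2\le m$, so it suffices to show that $\|e_k\|^2\ge m\eps^2$ w.h.p. If $t=O(L)$, Lemma~\ref{l:low} gives
\[
\|e_k\|^2\ge m2^{-L}e^{-(2t-L\ln2)}=m\eps^2 .
\]

Let $t/L\to\infty$, so that $m2^{-L}=1$. Theorem~\ref{th:up} with tolerance $m^{-3}$ provides $k_0=\lceil CL^{2r+1}\rceil$ such that, w.h.p., $\|e_{k_0}\|<m^{-2}\le\min_i|u^i|$. Put $\alpha=2(1+2\gamma)\Lambda/L^{2r}$ and $k_1=Tk_0$, where $T$ is a fixed integer with $(1+2\gamma)(T-1)>(1+\gamma)T$. By Lemma~\ref{l:low}, w.h.p.
\[
\|e_{k_1}\|\ge\exp\big(-2(1+\gamma)\Lambda k_1/L^{2r}\big)>2e^{-\alpha(k_1-k_0)} .
\]
Eventually $k\ge k_1$. Lemma~\ref{l:conv}, applied to the sequence started at $x_{k_0}$, then shows that
\[
\|e_k\|>e^{-\alpha(k-k_0)}\ge e^{-2\Lambda\Phi/L^{2r}}=\eps\sqrt m.\qedhere
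\]
\end{proof}

\section{Comparison between typical and worst-case behaviour}\label{sec:com}

\subsection{Theoretical comparison}

The classical choice of scaling minimizes $\|H\|$ (see \cite{DJ,GB}). It is $\tau_*=\|B^{-1}\|/\|B\|$. For $B=\Delta^r$ this has order $m^r$, because $\lambda_{m-r}^{-1/2}\le\|B^{-1}\|\le m^r$. The next theorem shows that on the test problems $\tau_*$ can be far worse than no scaling, while a much smaller scaling does help.

\begin{theorem}\label{th:scale}
In Problem~\ref{p:ran}, the scaling $\tau=cL^r$ with a small constant $c$ gives $\bar N\le CL^rt\le C\ln^{r+1}(1/\eps)$ w.h.p. On the other hand, w.h.p.\ $\bar N\ge\tau/4$ for every $\tau\ge1$. In particular, $\tau_*$ gives $\bar N\ge cm^r$ w.h.p.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:up}. For the second, note that w.h.p.\ there are at least $cm$ disjoint intervals of $2r+1$ indices on which $-2/3\le u^i\le-1/3$. Let $h$ equal $4^{-r}/3$ at their centres and $0$ elsewhere, and put $g=B^\top Bh$. Then $g$ is supported on these intervals, $\|g\|_\infty\le1/3$ and $\|g\|\ge\|h\|\ge c\sqrt m$.

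For $x_0=u+g\in[-1,1]^m$ we have $f_0=-g$. Hence
\[
\|x_1-x_0\|=\|(I+H)g\|=2\tau^{-1}\|(I+Q)^{-1}Qh\|\le2\|g\|/\tau .
\]
The steps of a contraction do not increase in length. So for $k\le\tau/4$ and small $\eps$ we get $\|e_k\|\ge\|g\|/2\ge\eps\|u\|$.
\end{proof}

\subsubsection{Example}

The speed found in Theorem~\ref{th:main} depends on drawing the solution $u$ at random. If the point $z$ is drawn instead, as in isotonic regression of pure noise, then the order $m^2$ given by the estimate of \cite{BFN} cannot be improved.

\begin{theorem}\label{th:gauss}
Let $A=\Delta$, let $z$ be a standard Gaussian vector and let $x_0\in[-1,1]^m$. If $k=o(m^2)$, then $\|x_k-u\|/\|u\|\to1$ in probability.
\end{theorem}
\begin{proof}
Let $s=\Delta^{-1}z$ be the vector of partial sums of $z$. Problem~\ref{p:det} reads $u^+=s+\psi$, where $\psi=Q^{-1}u^-$ and $(Q^{-1})_{il}=\min\{i,l\}$. Thus $\psi$ is nonnegative and nondecreasing, and $\psi\ge-s$. If $\psi\ne0$, its maximum is attained at the last index with $u^l<0$, where $\psi^l=-s^l$. Also $u^-=\Delta^\top(\Delta u^+-z)$, and $\|\Delta u^+-z\|\le\|z\|$ because $\Delta u^+$ is the projection of $z$. Consequently,
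\begin{equation}\label{eq:walk}
(u^i)^+\ge s^i-\min_{l\le i}s^l,\qquad\|u\|\le2\sqrt m\,\|s\|_\infty+2\|z\| .
\end{equation}
By the first inequality and Donsker's theorem, $m/\|u\|$ is bounded in probability. It therefore suffices to prove that $\|x_k\|/m\to0$ in probability.

Choose a positive integer $h=o(m)$ with $k=o(mh)$. Let $\xi$ be obtained by averaging $z$ over consecutive groups of $h$ indices, the last possibly shorter. Let $\tilde u$ be the solution for the point $z-\xi$. The partial sums of $z-\xi$ are bounded by $\max_{|i-l|\le h}|s^i-s^l|$, where $s^0=0$. By Donsker's theorem this is $o(\sqrt m)$ in probability. So the second inequality in \eqref{eq:walk}, applied to $z-\xi$, gives $\|\tilde u\|/m\to0$ in probability.

Put $e=x_{l+1}-\tilde u$, $f=|x_l|-|\tilde u|$ and $v=A(e+f)$. Then $f-e=A^\top(v-2\xi)$, whence
\[
\|f\|^2-\|e\|^2=\|v\|^2-2\lng v,\xi\rng\ge-\|\xi\|^2 .
\]
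It follows that $\|x_k-\tilde u\|^2\le\|x_0-\tilde u\|^2+k\|\xi\|^2$. Since $k\,\mathbb E\|\xi\|^2=k\lceil m/h\rceil=o(m^2)$, the proof is complete.
\end{proof}

\subsection{Computational results}

Table~\ref{tab} sets the averages reported in \cite[Table~1]{BFN} beside \eqref{eq:intro}. No new experiment was run and no constant was fitted. Theorem~\ref{th:main} gives only the leading term as $L\to\infty$, and here $L<11$. Even so, for $m\ge500$ the ratio of the two numbers lies between $1.1$ and $1.4$. All entries belong to the first regime of \eqref{eq:intro}, which accounts for the growth with the dimension observed in \cite{BFN}.

\begin{table}[ht]
\centering
\begin{tabular}{|r|rr|rr|rr|}
\hline
&\multicolumn{2}{c|}{$\eps=10^{-7}$}&\multicolumn{2}{c|}{$\eps=10^{-10}$}&\multicolumn{2}{c|}{$\eps=10^{-13}$}\\
$m$&reported&$\Phi$&reported&$\Phi$&reported&$\Phi$\\\hline
100&49&31&75&46&100&62\\
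500&66&53&103&81&141&109\\
1000&81&64&129&98&176&133\\
1500&82&70&129&109&177&148\\
2000&88&75&141&117&194&159\\\hline
\end{tabular}
\caption{Iterations per test problem in \cite{BFN}, and the asymptotic halting time.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

We determined the halting time of Picard's method on random test problems for monotone cones of every order. The length which controls it is the logarithmic length $L$ of a run of equal signs in the solution. To leading order, the dimension stops mattering once $m\ge\eps^{-4r/(2r+1)}$. Theorem~\ref{th:gauss} shows that such test problems are much easier for the method than noisy data, and Theorem~\ref{th:scale} shows that the worst-case optimal scaling is a poor choice for them.

Two questions are left open. We have not shown that the order $L^r\ln(1/\eps)$ in Theorem~\ref{th:scale} is the best that any scaling can achieve. It is also natural to ask for the corresponding law for obstacle problems on $d$-dimensional grids, where \cite{DV} suggests the order $\ln^{1+2/d}(1/\eps)$.

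\end{document}
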